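# A Reshuffled-Sampling SMPC Framework for Stagewise Chance Constraints, with Data Cost Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—Offline-sampling Stochastic Model Predictive Control (SMPC) replaces a chance constraint by sampled constraints. With $n$ states, $m$ inputs and horizon $T$, it uses a number of scenarios proportional to $n+Tm$, each made of $T$ realizations of the uncertainty. A design from measurements therefore consumes an amount of data that is quadratic in $T$. We ask how much is needed if the measurements are reshuffled into new scenarios.

We consider linear systems with iid parametric and additive uncertainty, whose one-step realizations are recorded exactly. For a linear chance constraint at one prediction step, with risk $\epsilon$ and confidence $1-\delta$, we prove that
$$O\Big(\frac T\epsilon\Big[(n\log 2T+m)\log\frac T\epsilon+\log\frac1\delta\Big]\Big)$$
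records certify the whole sampled feasible set, for every distribution. For $n+m\ge4$, $\epsilon\le0.01$ and $\delta\le1/2$, no set of scenarios assembled from the records can improve this worst-case bound by more than a factor $O(\log^2 2T)$. Order $T^2/\epsilon$ records remain necessary in the worst case if records keep their time index, or if the constraint is joint over the horizon and $n\ge5$.

**Index Terms**—Stochastic Model Predictive Control; Chance Constraints; Sampling-based Approach; Sample Complexity; U-processes.

## I. Introduction

Sampling allows SMPC to handle uncertainty that enters the dynamics in an arbitrary way. In the offline-sampling (OS-SMPC) scheme of Mammarella *et al.* [1], which builds on [2], the scenarios are drawn once. Their number is chosen so that every point of the sampled set satisfies the chance constraints, which leaves the online solver free to return any feasible point. The authors of [1] point out that such a design can start from experimental data.

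Experimental data, however, are expensive. For the last prediction step, the bound in [1] asks for order $(n+Tm)\epsilon^{-1}\log(1/\epsilon)$ scenarios, and each uses up $T$ measurements. Yet the model assumes that the uncertainty is iid in time, so any $T$ distinct measurements, in any order, form a legitimate scenario. This suggests the following question: *how many measurements does offline sampling need if they may be reused in this way?*

The answer does not follow from the usual theory. Reshuffled scenarios are dependent, and the optimizer has $Tm$ variables with which to exploit that dependence.

### A. A Nearly Horizon-Free Number of Trajectories

We show that, for constraints imposed at single prediction steps, the $Tm$ variables cost almost nothing. The dimension $n+Tm$ can be replaced by
$$d=n+2m+2n\lceil\log_2T\rceil. \tag{1}$$
Thus, up to logarithms, a $T$-step prediction needs as many recorded *trajectories* as a one-step prediction needs *samples*. The result is a two-sided estimate of the violation probability, uniform over all plans. With a larger dimension, still logarithmic in $T$, it is also uniform over feedback gains and constraint matrices.

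The proof isolates one time step and splits the others into about $\log_2T$ dyadic blocks. Each block is represented by only two realizations, and a plan acts on each realization through one vector in $\mathbb R^n$. An exact identity shows that this crude representation adds no variance when the contributions of all time steps are summed.

### B. Relation to Earlier Bounds

The general bounds for sampled sets [1]–[3] and for scenario optimizers [4] grow with the number of decision variables. Structural bounds remove this growth in special cases, such as the first prediction step or purely additive disturbances [5], [6]. Probabilistic scaling [7] needs a dimension-free number of scenarios, but it certifies only a scaled copy of a preselected shape, which may exclude robustly feasible plans. The sets considered here retain all such plans.

Statistically, the reshuffled violation frequency is a U-statistic of order $T$. Hoeffding's blocking argument [8] gives it the same guarantee as disjoint scenarios. Recent results for growing order [9], [10] are expressed through the size or entropy of the kernel class, which here grows with $n+Tm$.

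The closest work concerns product empirical distributions. The arguments of [11], [12] replace one coordinate at a time and add up the errors, which here again leads to $T^2$ records. Guo *et al.* [13] obtain linear dependence on the number of coordinates, but for finite supports, with a factor equal to the support size, or for strongly monotone problems. We need neither assumption. To our knowledge, a nearly linear bound was not known for the sampled sets of [1].

Several ingredients are classical. Replacing an expectation by a few samples is Maurey's method [14]. Our variance identity is related to the Efron–Stein inequality [15], and its proof uses the parallelogram law as Enflo's inequality does [16]. Lemma 3 is a symmetrization bound in the style of Panchenko [17]. The lower bounds use the familiar device of rare, unobserved atoms.

Section II presents the scheme and its guarantees. Section III proves three lower bounds, Section IV compares the data requirements, and Section V concludes. The main estimate is proved in the Appendices.

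*Notation*: $[a]_i$ is the $i$-th entry of $a$, $e_i$ is a unit coordinate vector, and $L=\lceil\log_2T\rceil$. Vector inequalities are entrywise. Probability spaces are completed, so that suprema over Euclidean parameters are measurable.

## II. SMPC Design from Recorded Uncertainty

As in [1], the plant is
$$x_{k+1}=A(q_k)x_k+B(q_k)u_k+B_w(q_k)w_k, \tag{2}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and known measurable maps $A,B,B_w$. We write $\theta_k=(q_k,w_k)\in\Theta$.

**Assumption 1 (Stochastic Uncertainty).** The $\theta_k$ are iid, with an arbitrary and unknown law $\mu$.

**Assumption 2 (Recorded Data).** The designer observes $N$ independent realizations $s_1,\dots,s_N$ of $\mu$ without error. We call them *records*.

Predictions use the policy $u_j=Kx_j+v_j$. A *plan* is a vector $z=(x_0,v_0,\dots,v_{T-1})\in\mathbb R^{n+Tm}$. A *stagewise constraint* has the form
$$Hx_\ell+Gv_\ell\le h, \tag{3}$$
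with $p$ rows and a single $\ell\in\{1,\dots,T\}$. The term $Gv_\ell$ is absent if $\ell=T$. The sampled state, input and terminal constraints of [1] are all of this form. Unless stated otherwise, $K,H,G,h$ are fixed before the records are drawn.

### A. Offline Sampling by Reshuffling

For a scenario $\omega=(\theta_0,\dots,\theta_{\ell-1})$, let $F_z(\omega)=1$ if the plan $z$ violates at least one row of (3), and $F_z(\omega)=0$ otherwise. The violation probability and the chance-constrained set are
$$V(z)=\int F_z\,d\mu^\ell,\qquad \mathbb X^P=\{z\mid V(z)\le\epsilon\}.$$

A *reshuffled scenario* is $(s_{i_0},\dots,s_{i_{\ell-1}})$, where the indices are drawn uniformly without replacement. Different scenarios are drawn independently from the same records. Let $\hat V(z)$ be the average of $F_z$ over all ordered $\ell$-tuples of distinct indices.

We use the sampling bound of [3, Thm. 8], in the form employed in [1], [2]. For any law of $(a,b)\in\mathbb R^D\times\mathbb R$ and any $\epsilon<0.14$, draw at least
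$$\tilde N(D,\epsilon,\delta)=\frac{4.1}\epsilon\Big(\ln\frac{21.64}\delta+4.39\,D\log_2\frac{8e}\epsilon\Big) \tag{4}$$
independent constraints $a^\top z\le b$. With probability at least $1-\delta$, every $z$ satisfying them has violation probability at most $\epsilon$.

### B. SMPC Algorithm Based on Reshuffled Sampling

Suppose that there are $n_c$ individual chance constraints in total, counted over all stages. Each has the form (3) with $p=1$. Fix $\epsilon\le1/2$ and $\delta\in(0,1)$.

**Reshuffled OS-SMPC scheme**

OFFLINE STEP.

1. Collect $N$ records, where
$$N\ge\frac{48T}\epsilon\Big(d\ln\frac{192T^2}\epsilon+\ln\frac{6n_c}\delta\Big). \tag{5}$$
2. For each constraint, draw $\lceil\tilde N(n+Tm,\epsilon/4,\delta/(2n_c))\rceil$ reshuffled scenarios and impose the constraint on each of them.
3. Intersect the resulting inequalities and remove redundant ones, obtaining a polyhedron $\mathbb D$.
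4. Add the hard constraints on the applied input and construct the first-step constraint as in [1], under the assumptions made there.

ONLINE IMPLEMENTATION. Measure the state, solve the quadratic program of [1] over these constraints, and apply the first input.

The quadratic program still has many constraints. The saving is in measurements.

### C. Theoretical Guarantees

The main result compares the true and the reshuffled violation probabilities. Its proof is in Appendix B.

**Proposition 1 (Uniform Risk Bound).** *Let Assumptions 1 and 2 hold, fix a stage $\ell\le T$, and let $\delta\in(0,1)$.*

*(i) If $N\ge\max\{30T,d\}$, with $d$ given by (1), then with probability at least $1-\delta$ every plan $z$ satisfies*
$$\Big(\sqrt{V(z)}-\sqrt{\hat V(z)}\Big)^2\le\frac{6T}N\Big(d\ln\frac{4epTN}d+\ln\frac3\delta\Big). \tag{6}$$

*(ii) Replace $d$ by $d'=(n+1)(1+m+p+2nL)$ throughout (i), and $4e$ by $32e(L+3)$. Then (6) holds simultaneously for all plans, all time-varying gains in $u_j=K_jx_j+v_j$, and all $(H,G,h)$ with $p$ rows.*

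Part (ii) allows the gain and the terminal set to be designed from the same records.

The estimate also limits conservatism. If the right-hand side of (6) is $\eta^2$ and $2\eta\le\sqrt\epsilon$, then
$$\{V\le(\sqrt\epsilon-2\eta)^2\}\subseteq\{\hat V\le(\sqrt\epsilon-\eta)^2\}\subseteq\mathbb X^P.$$

**Proposition 2 (Constraint Satisfaction).** *Under Assumptions 1 and 2 and condition (5), with probability at least $1-\delta$, every plan in $\mathbb D$ violates each of the $n_c$ constraints with probability at most $\epsilon$.*

**Proof.** Put $a=24T/\epsilon$. The inequality $\ln y\le y/(2a)+\ln(2a/e)$, with $y=N/d$, gives
$$ad\ln\frac{4eTN}d\le\frac N2+ad\ln\frac{192T^2}\epsilon.$$
By (5), the right-hand side of (6), at confidence parameter $\delta/(2n_c)$ and with $p=1$, is therefore at most $6T/a=\epsilon/4$.

Given the records, the reshuffled scenarios are iid, and their violation probability is $\hat V$. By (4), $\hat V\le\epsilon/4$ on $\mathbb D$, except with probability $\delta/(2n_c)$. When both estimates hold, $\sqrt V\le\sqrt\epsilon/2+\sqrt\epsilon/2$ on $\mathbb D$. A union bound over the constraints completes the proof. $\square$

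## III. Worst-Case Model Setup

Let $\mathbb X^{\rm all}$ be the set of plans that satisfy a given constraint for *every* sequence in $\{s_1,\dots,s_N\}^T$. Any sampled set built from the records contains $\mathbb X^{\rm all}$, however its scenarios are selected.

More generally, consider a deterministic rule that, for every $\mu$, almost surely retains all robustly feasible plans. Its output also contains $\mathbb X^{\rm all}$, as one sees by applying it to the uniform law on the observed records. Hence $\mathbb X^{\rm all}\not\subseteq\mathbb X^P$ means that all these methods fail.

Throughout this section, $\epsilon\le0.01$, $K=0$ and $w=0$. Each plant is robustly exponentially stable and has finitely many parameter values. Every nonzero value of $q$ has the same probability $\kappa$, and $q=0$ carries the remaining mass.

### A. Arbitrary Reuse of the Records

**Proposition 3 (Linear Lower Bound).** *Let $n+m\ge4$, $\delta\le1/2$ and $r=\lfloor(n+m-2)/2\rfloor$. There are a plant and a single terminal inequality such that $\mathbb X^{\rm all}\not\subseteq\mathbb X^P$ with probability greater than $\delta$ whenever*
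$$N<\frac T{5\epsilon}\max\Big\{r\ln\frac1{36\epsilon},\ \ln\frac1\delta\Big\}.$$

**Proof.** Let $q\in\{0,\dots,k\}$, with $k=r\lfloor1/(8\epsilon)\rfloor$ and $\kappa=4\epsilon/(rT)$. Then $k\kappa\le1/(2T)$ and $k\ge r/(9\epsilon)$. Write $x=(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$ and set
$$\xi^+=\xi/2,\qquad y^+=y/2+c(q)^\top(\xi,u),$$
where $c(0)=0$ and $c(q)=(1,q,\dots,q^{n+m-2})$ for $q\ne0$. The constraint is $y_T\le1$.

Suppose that a set $U$ of $r$ nonzero values is unrecorded. Since $2r\le n+m-2$, there is a vector $\zeta=(\xi_0,\bar u)$ such that
$$c(q)^\top\zeta=2^T\Big(1-2\prod_{a\in U}(q-a)^2\Big),\qquad q\ne0.$$
Take $y_0=0$ and $v_j=2^{-j}\bar u$, so that $y_T=2^{1-T}\sum_jc(q_j)^\top\zeta$. A value in $U$ contributes $2$, and every other value contributes at most $0$. The plan therefore belongs to $\mathbb X^{\rm all}$. It violates the constraint when exactly one $q_j$ is nonzero and that value lies in $U$. This has probability
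$$Tr\kappa(1-k\kappa)^{T-1}\ge2\epsilon.$$

It remains to find $U$. We use $1-x\ge e^{-5x/4}$ on $[0,1/5]$. If $N<\frac T{5\epsilon}\ln\frac1\delta$, a fixed $U$ is unrecorded with probability at least $e^{-5\epsilon N/T}>\delta$.

If $N<\frac{rT}{5\epsilon}\ln\frac1{36\epsilon}$, the number $Z$ of unrecorded nonzero values satisfies $\mathbb EZ\ge36\epsilon k\ge4r$. Their indicators are negatively correlated, because $1-2\kappa\le(1-\kappa)^2$. Thus $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P\{Z<r\}\le16/(9\,\mathbb EZ)\le4/9$. $\square$

Since $r\ge(n+m)/5$, this matches (5) for one constraint up to a factor $O(\log^22T)$, uniformly in $n,m,\epsilon,\delta$.

### B. Records That Keep Their Time Index

Suppose that the records form $N/T$ trajectories, and that each record is used only at its own time index. This includes the disjoint scenarios of [1], and it allows arbitrary mixing between trajectories.

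**Proposition 4 (Necessity of Reshuffling in Time).** *For every $m$, there are a plant with $n=1$ and a single terminal inequality with the following property. If $N\le T^2m/(16\epsilon)$, then with probability at least $1/2$ some plan satisfies all such scenarios and has $V(z)>\epsilon$.*

**Proof.** Let $q\in\{0,\dots,m\}$ and $\kappa=4\epsilon/(Tm)$. Set $y^+=y/2+b(q)^\top u$, with $b(0)=0$ and $b(i)=e_i$, and impose $y_T\le1$.

For $i\ge1$, call $(j,i)$ *seen* if the value $i$ was recorded at time $j$. The expected number of seen pairs is at most $Nm\kappa\le Tm/4$. With probability at least $1/2$, at least $Tm/2$ pairs are therefore unseen.

Take $y_0=0$, and let $[v_j]_i=2^{T-j}$ for unseen pairs and $0$ otherwise. Then $y_T$ is twice the number of times at which an unseen pair occurs. It vanishes on all permitted scenarios, whereas $V(z)\ge1-e^{-\kappa Tm/2}=1-e^{-2\epsilon}>\epsilon$. $\square$

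### C. Constraints That Are Joint over the Horizon

Now require that, with probability at least $1-\epsilon$, an inequality hold at *all* times $1,\dots,T$. Define $\mathbb X^P$ and $\mathbb X^{\rm all}$ for this joint event.

**Proposition 5 (Joint Constraints).** *For $T\ge2$, there is a plant with $n=5$ and $m=1$ such that $\mathbb X^{\rm all}\not\subseteq\mathbb X^P$ with probability at least $1/2$ whenever $N\le T^2/(80\epsilon)$.*

**Proof.** Let the nonzero values of $q$ be the $k=\lceil T/2\rceil$ integers in $(T/2,T]$, and let $\kappa=20\epsilon/T^2$. Let $R$ be the planar rotation by $2\pi/T$. For $x=(a,b,c)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, set
$$a^+=\tfrac12Ra,\qquad b^+=\begin{cases}\frac12Rb,&q=0,\\ \frac12R^{1-q}a,&q\ne0,\end{cases}\qquad c^+=u.$$
The inequality is $[b_\ell]_1+c_\ell\le1$.

Start from $(e_1,0,0)$. Then $b_\ell=0$ until a nonzero value occurs. Afterwards,
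$$[b_\ell]_1=2^{-\ell}\cos\big(2\pi(\ell-\bar q)/T\big),$$
where $\bar q$ is the latest nonzero value among $q_0,\dots,q_{\ell-1}$.

Let $U$ be the set of unrecorded nonzero values, and put $\gamma=\max\{0,\cos(2\pi/T)\}<1$. Choose $v_{\ell-1}=1-2^{-\ell}\gamma$ for $\ell\in U$, and $v_{\ell-1}=0$ otherwise. A violation occurs at time $\ell$ exactly when $\bar q=\ell\in U$. The plan thus belongs to $\mathbb X^{\rm all}$.

The expected number of recorded nonzero values is at most $Nk\kappa\le k/4$. Hence $|U|\ge T/4$ with probability at least $1/2$. For $\ell\in U$, consider the event that the horizon contains exactly one nonzero value, that it equals $\ell$, and that it occurs in the first $\ell$ steps. These events are disjoint, and each causes a violation. Since $Tk\kappa\le1/5$, their total probability is at least
$$\frac T4\cdot\frac T2\,\kappa\cdot\frac45=2\epsilon.\qquad\square$$

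Conversely, Proposition 2 with risk $\epsilon/T$ at each stage certifies the joint constraint. The quadratic order in $T$ is therefore exact up to logarithms.

## IV. Comparison of Data Requirements

Table I collects the results. The lower bounds in Propositions 4 and 5 extend to larger dimensions by adding idle states and inputs.

**Table I.** Worst-case number of records for $\epsilon\le0.01$ and fixed $\delta<1/2$. Constants and logarithms are omitted.

| Constraint | Use of records | Necessary | Sufficient |
|---|---|---|---|
| Stagewise | Time index kept | $T^2m/\epsilon$ | $T(n+Tm)/\epsilon$, by [1] |
| Stagewise | Reshuffled | $T(n+m)/\epsilon$, for $n+m\ge4$ | $T(n+m)/\epsilon$ |
| Joint in time | Reshuffled | $T^2/\epsilon$, for $n\ge5$ | $T^2(n+m)/\epsilon$ |

The improvement concerns long horizons. The spacecraft model of [1] has $n=4$ and $m=2$. For $T=10$, $100$ and $1000$, the dimension $n+Tm$ equals $24$, $204$ and $2004$, while $d$ equals $40$, $64$ and $88$. There is no gain in dimension at the horizon $T=10$ used in those experiments, and the constants in (5), which have not been optimized, delay the crossover further.

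The gain also applies specifically to multi-step predictions, such as the probability that a plan ends in the terminal set. The closed-loop one-step guarantee of [1] involves only $\ell=1$.

## V. Conclusions

For linear systems with iid, exactly recorded uncertainty, reshuffling reduces the worst-case data cost of stagewise chance constraints from quadratic to nearly linear in the horizon. The resulting bound is optimal up to $O(\log^22T)$ under the conditions of Proposition 3. The saving requires moving records across time, and it does not extend to constraints that are joint over the horizon. Whether the remaining logarithms in $T$ are necessary is left open.

## Appendix A: Dyadic Averages and Auxiliary Lemmas

Build a binary tree with root $J=\{0,\dots,\ell-1\}$. Split each interval with more than one element into two intervals whose lengths differ by at most one. The depth is at most $L$. For a node $I$, the siblings of $I$ and of its ancestors partition $J\setminus I$. We call them the *blocks of $I$*.

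Fix two sequences $\omega^0,\omega^1\in\Theta^\ell$ and a bounded measurable function $F$ on $\Theta^\ell$. For $\eta\in\Theta^I$, let $g_I(\eta)$ be the average of $F$ over the following sequences: use $\eta$ on $I$, and on each block of $I$ choose either $\omega^0$ or $\omega^1$. Thus $g_J=F$. For a leaf we write $g_j=g_{\{j\}}$, which is an average of at most $2^L$ terms.

**Lemma 1 (Variance Splitting).** *Suppose that $(\omega^0,\omega^1)$ is random, and that its law is invariant under each swap $\omega^0_j\leftrightarrow\omega^1_j$. Then*
$$\sum_{j\in J}\mathbb E\big(g_j(\omega_j^0)-g_j(\omega_j^1)\big)^2=\mathbb E\big(F(\omega^0)-F(\omega^1)\big)^2.$$

**Proof.** Put $D_I=\mathbb E\big(g_I(\omega_I^0)-g_I(\omega_I^1)\big)^2$. Let $I$ have children $I'$ and $I''$, and write
$$g^{ab}=g_I(\omega^a_{I'},\omega^b_{I''}),\qquad X=g^{00}-g^{11},\qquad Y=g^{01}-g^{10}.$$
By the definition of the averages,
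$$g_{I'}(\omega^0_{I'})-g_{I'}(\omega^1_{I'})=\frac{X+Y}2,\qquad g_{I''}(\omega^0_{I''})-g_{I''}(\omega^1_{I''})=\frac{X-Y}2.$$
Hence $D_{I'}+D_{I''}=(\mathbb EX^2+\mathbb EY^2)/2$. Swapping the two sequences on $I''$ leaves the function $g_I$ unchanged and turns $X$ into $Y$. Thus $\mathbb EY^2=\mathbb EX^2=D_I$, so $D_I=D_{I'}+D_{I''}$. Apply this identity at every internal node. $\square$

Write $g_{j,z}$ for the function $g_j$ obtained from $F=F_z$.

**Lemma 2 (Number of Patterns).** *Fix $j$ and the entries of $\omega^0,\omega^1$ outside position $j$. Let $M\le N$ and $N\ge d$. On any $2M$ points of $\Theta$, the functions $g_{j,z}$ have at most*
$$\Pi=(4epTN/d)^d$$
*distinct restrictions. If the gains and $(H,G,h)$ also vary, and $N\ge d'$, the same holds with $\Pi=(32e(L+3)pTN/d')^{d'}$.*

**Proof.** Running the dynamics through a block $I$ with the realization $\omega^a_I$ gives an affine map
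$$x\mapsto\Phi_I^ax+\Psi_I^a\mathbf v_I+b_I^a,$$
where $\mathbf v_I=(v_i)_{i\in I}$. The quantities $\Phi_I^a,\Psi_I^a,b_I^a$ do not depend on $z$.

Collect $x_0$, $v_j$, $v_\ell$ (if present) and the at most $2L$ vectors $\Psi_I^a\mathbf v_I\in\mathbb R^n$ into $\zeta\in\mathbb R^d$, padding with zeros if needed. Fix the value at position $j$ and one realization of each block. Each row of (3) is then an affine inequality in $\zeta$. Consequently, the restriction of $g_{j,z}$ is determined by the truth values of at most
$$2M\cdot2^L\cdot p\le4pTN$$
affine inequalities. By the standard count for hyperplane arrangements, $s\ge d$ affine inequalities in $\mathbb R^d$ have at most $(es/d)^d$ truth patterns. This proves the first claim.

For the second claim, use as parameters $x_0$, $K_j$, $v_j$, the matrix $H$, the vector $h-Gv_\ell$, and all coefficients of the at most $2L$ affine block maps. There are at most $d'$ parameters, and each inequality is polynomial of degree at most $L+3$. By Warren's theorem, in the form of [18, Cor. 2.1], $s\ge d'$ polynomials of degree at most $D$ in $d'$ variables have at most $(8eDs/d')^{d'}$ sign patterns. $\square$

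For a set $\mathcal R$ of $M$ record indices and a function $g:\Theta\to[0,1]$, define
$$\Delta_{\mathcal R}(g)=\frac1M\sum_{i\in\mathcal R}g(s_i)-\int g\,d\mu,\qquad c_{\mathcal R}(g)=\frac1M\sum_{i\in\mathcal R}\int\big(g(s_i)-g(\theta)\big)^2d\mu(\theta).$$
Note that $\Delta_{\mathcal R}(g)^2\le c_{\mathcal R}(g)$. We interpret $0/0$ as $0$.

**Lemma 3 (Self-Normalized Deviation).** *Let $\mathcal R$ be fixed. Let $\mathcal G$ be a fixed class of functions $\Theta\to[0,1]$ with at most $\Pi$ restrictions to any $2M$ points. Then*
$$\Gamma=\sup_{g\in\mathcal G}\frac{M\Delta_{\mathcal R}(g)^2}{c_{\mathcal R}(g)}\qquad\text{satisfies}\qquad\mathbb Ee^{4\Gamma/9}\le3\Pi.$$

**Proof.** Let $s_i'$ be independent copies of the records, and let $\mathbb E'$ denote expectation over them. Put
$$a_i(g)=g(s_i)-g(s_i'),\qquad\Gamma'=\sup_g\frac{(\sum_ia_i(g))^2}{\sum_ia_i(g)^2}.$$
By Cauchy–Schwarz,
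$$\Big(\mathbb E'\sum_ia_i(g)\Big)^2\le\mathbb E'\Gamma'\cdot\mathbb E'\sum_ia_i(g)^2.$$
Hence $\Gamma\le\mathbb E'\Gamma'$. By Jensen's inequality, it suffices to bound $\mathbb Ee^{4\Gamma'/9}$.

Exchanging $s_i$ and $s_i'$ at random multiplies the $a_i(g)$ by independent signs and preserves the law of $\Gamma'$. Given the $2M$ points, $\Gamma'$ is then the maximum of at most $\Pi$ variables $X^2$, where each $X$ is a normalized Rademacher sum. Such a sum satisfies $\mathbb Ee^{uX}\le e^{u^2/2}$. With $Z$ an independent standard Gaussian,
$$\mathbb Ee^{4X^2/9}=\mathbb Ee^{\sqrt{8/9}\,ZX}\le\mathbb Ee^{4Z^2/9}=3.$$
Summing over the patterns proves the lemma. $\square$

## Appendix B: Proof of the Uniform Risk Bound

We prove both parts of Proposition 1 together. In part (ii), $z$ also includes the gains and the constraint data. Let $\Pi$ be the corresponding bound in Lemma 2, and put $M=N-2(\ell-1)$.

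*Step 1: interpolation.* Fix the records and $t\in[0,1]$. For $j\in J$ and $a\in\{0,1\}$, draw the following three families independently:

- indices $i_j^a$, uniformly among all choices of $2\ell$ distinct indices;
- iid Bernoulli$(t)$ variables $\beta_j^a$;
- iid variables $\theta_j^a$ with law $\mu$.

Set $\omega_j^a=s_{i_j^a}$ if $\beta_j^a=1$, and $\omega_j^a=\theta_j^a$ otherwise. Let $\mathbb E_t$ denote expectation over these auxiliary variables. Their law is invariant under exchanging the two triples $(i_j^a,\beta_j^a,\theta_j^a)$ at any position $j$. The polynomial
$$\phi_z(t)=\mathbb E_tF_z(\omega^0)$$
satisfies $\phi_z(0)=V(z)$ and $\phi_z(1)=\hat V(z)$.

Let $\mathcal C_j$ consist of all triples at positions other than $j$. Let $\mathcal R_j$ be the set of the $M$ indices that do not appear in $\mathcal C_j$. Given $\mathcal C_j$, each of $i_j^0$ and $i_j^1$ is uniform on $\mathcal R_j$.

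*Step 2: the derivative.* Differentiating with respect to the success probability of each $\beta_j^0$ gives
$$\phi_z'(t)=\sum_j\mathbb E_t\,\Delta_{\mathcal R_j}\big(F_z(\omega_0^0,\dots,\omega_{j-1}^0,\,\cdot\,,\omega_{j+1}^0,\dots,\omega_{\ell-1}^0)\big).$$
Exchanging the two rows of triples on any collection of blocks of $\{j\}$ preserves both the law of $\mathcal C_j$ and the set $\mathcal R_j$. Averaging over these exchanges yields
$$\phi_z'(t)=\sum_j\mathbb E_t\,\Delta_{\mathcal R_j}(g_{j,z}). \tag{7}$$

*Step 3: the total variance.* Let $0<t<1$. With probability $2t(1-t)$, exactly one of $\beta_j^0,\beta_j^1$ equals one. Conditioning on $\mathcal C_j$, we obtain
$$\mathbb E_t\big(g_{j,z}(\omega_j^0)-g_{j,z}(\omega_j^1)\big)^2\ge2t(1-t)\,\mathbb E_t\,c_{\mathcal R_j}(g_{j,z}).$$
Since $F_z$ is an indicator, $\mathbb E_t(F_z(\omega^0)-F_z(\omega^1))^2\le2\phi_z(t)$. Lemma 1 therefore gives
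$$\sum_j\mathbb E_t\,c_{\mathcal R_j}(g_{j,z})\le\frac{\phi_z(t)}{t(1-t)}. \tag{8}$$

*Step 4: integration.* Define
$$\Gamma_j=\sup_z\frac{M\Delta_{\mathcal R_j}(g_{j,z})^2}{c_{\mathcal R_j}(g_{j,z})},\qquad\gamma(t)=\frac1\ell\sum_j\mathbb E_t\Gamma_j.$$
Both quantities are at most $M$, and neither depends on $z$. Equations (7) and (8), with Cauchy–Schwarz, imply
$$|\phi_z'(t)|\le\sqrt{\frac{\ell\,\gamma(t)}M\cdot\frac{\phi_z(t)}{t(1-t)}}.$$

Let $\nu(dt)=dt/(\pi\sqrt{t(1-t)})$, which is a probability measure on $(0,1)$, and put $\bar\Gamma=\int\gamma\,d\nu$. Integrate the derivative of $\sqrt{\phi_z+\tau}$, apply Jensen's inequality, and let $\tau\downarrow0$. For every $z$, this gives
$$\Big|\sqrt{\hat V(z)}-\sqrt{V(z)}\Big|\le\frac\pi2\sqrt{\frac\ell M}\int\sqrt\gamma\,d\nu\le\frac\pi2\sqrt{\frac{\ell\,\bar\Gamma}M}. \tag{9}$$

*Step 5: the randomness of the records.* Now let the records be random, and fix $t$ and $j$. Condition on $\mathcal C_j$ and on the records with indices outside $\mathcal R_j$. This fixes the class $\{g_{j,z}\}_z$, while the records indexed by $\mathcal R_j$ remain iid with law $\mu$. Lemmas 2 and 3 give
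$$\mathbb E\,\mathbb E_t\,e^{4\Gamma_j/9}\le3\Pi.$$

The variable $\bar\Gamma$ is an average of the $\Gamma_j$ over $t$, $j$ and the auxiliary variables. Jensen's inequality thus gives $\mathbb Ee^{4\bar\Gamma/9}\le3\Pi$. By Markov's inequality, with probability at least $1-\delta$,
$$\bar\Gamma\le\frac94\ln\frac{3\Pi}\delta.$$

Finally, $N\ge30T$ implies $M\ge14N/15$. Substituting in (9), and using $\ell\le T$ and $\frac{9\pi^2}{16}\cdot\frac{15}{14}<6$, proves (6). $\square$
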